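# $\mathcal H$-Consistency vs. Gradient Descent: Min-Pooled One-vs-All Logistic Regression Can Collapse to Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that the one-vs-all logistic surrogate becomes realizable $\mathcal H$-consistent for linear classifiers once the linear scores are passed through a min-pooling layer. The resulting objective is non-convex and is trained by backpropagation. We show that their guarantee cannot be extended to gradient descent, even on very simple data.

Let instances be uniform on the unit ball of $\mathbb R^d$, labeled by *any* homogeneous linear classifier with $n\ge\exp(\mathrm{poly}(d))$ roughly balanced classes. Start gradient descent at zero, with pooling ties broken by index, or at zero weights and distinct biases in $[-1,1]$. For every sufficiently small constant step size, all iterates predict only two of the $n$ classes, so the error stays at least $1-4/n$ forever. This holds for the population risk and, with high probability, for the empirical risk on $n^4$ or more examples. It includes problems on which ordinary linear one-vs-all has zero error.

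We also show that random restarts can fail with three classes. Given a boundedly supported initialization density, a sufficiently small step size and a number of restarts, we construct a separable problem on which, with high probability, every run ends with error $1/2$.

## 1 Introduction and Background

Let $D$ be a distribution on $\mathbb R^d\times[n]$. A linear multiclass classifier has parameters $\theta=(\theta_1,\dots,\theta_n)$, where $\theta_k=(\mathbf w_k,b_k)$, and predicts a class that maximizes $\theta_k(\mathbf x):=\mathbf w_k^\top\mathbf x+b_k$. We call $D$ *separable* if, for some $\theta$, the label is almost surely the unique maximizer. On such distributions one would like the error of a learning algorithm to tend to zero.

**One-vs-all surrogates and $\mathcal H$-consistency.** With $\mathrm{sp}(z)=\ln(1+e^z)$, the one-vs-all logistic surrogate is
$$\psi(y,\mathbf f)=\sum_{k=1}^n\mathrm{sp}(f_k)-f_y .$$
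Long and Servedio [7] showed that minimizing it over linear scores can fail on separable data. Zhang and Agarwal [10] repaired this by using the class $\mathcal F_{\rm spwlin}$ of min-pooled scores
$$f_k(\mathbf x)=\min_{j\ne k}\{\theta_k(\mathbf x)-\theta_j(\mathbf x)\},\qquad\text{with risk}\quad L(\theta)=\mathbf E\,\psi(Y,\mathbf f(X)).\tag{1}$$
These scores induce the same classifier as $\theta$. For separable $D$, they proved that $\inf L=0$ and that the error of $\theta$ is at most $L(\theta)/\ln2$.

**Consistency and optimization.** This guarantee is useful only if training makes $L$ small, as is also true of later $\mathcal H$-consistency bounds [2]. Zhang and Agarwal note that $L$ is non-convex. They train it by backpropagation, report success on linearly labeled uniform data from a disc and a cube, and suggest random restarts as a possible improvement.

For binary logistic regression, gradient descent is known to separate separable data [9]. For other non-convex models, bad local minima on realizable data go back at least to Brady, Raghavan and Slawny [3]; see [5, 6, 8] for neural networks. The existence of such minima does not say where training goes. We know of no earlier analysis of the training dynamics of (1).

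**Our contributions.** We show that gradient descent on (1) can fail permanently.

Our main result (Theorem 3) needs no adversarial data. It covers every bounded, centered, non-degenerate distribution with sufficiently many roughly balanced classes and with enough mass around each class mean. From the zero initialization, and from an explicit set of initializations with small weights, small-step gradient descent only ever predicts two classes. Table 1 gives an example.

Table 1: Error when $X$ is uniform on the unit disc and the classes are $n$ equal sectors, for large $n$.

| Scores | Training | Error |
|---|---|---|
| Linear | Risk minimizer (convex problem) | $0$ (Remark 1) |
| Min-pooled | Any sequence with $L\to\inf L$ | $\to0$ [10] |
| Min-pooled | Small-step gradient descent from zero | $\ge1-2/n$ forever (Theorem 3) |

Our second result (Theorem 5) uses constructed data, but applies to almost every bounded initialization and needs only three classes. This is the smallest possible number, since $L$ is convex for $n=2$.

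**Organization.** Section 2 gives definitions. Section 3 presents the collapse result, and Section 4 treats random restarts. Section 5 concludes. Proofs are in the Appendix.

## 2 Formal Definitions: Gradient Descent, Initialization, Spread Distributions

Write $\tilde{\mathbf x}=(\mathbf x,1)$, $\sigma=\mathrm{sp}'$, $\mathbf 1_k=\mathbf 1(Y=k)$, $p_k=\mathbf P(Y=k)$ and $\bar{\mathbf x}_k=\mathbf E[X\mid Y=k]$. We identify $a\in\mathbb R^{d+1}$ with the affine function $a(\mathbf x)=a^\top\tilde{\mathbf x}$, whose slope is $\nabla a$. Norms are Euclidean, and $C,C_0,C_1$ denote absolute constants.

**Training.** A *rival* of $k$ at $\mathbf x$ is a class $j\neq k$ attaining the minimum in (1). Let $j_k(\mathbf x)$ be the rival of smallest index. Backpropagation through this choice computes
$$G(\theta)=\sum_{k=1}^n\mathbf E\big[(\sigma(f_k(X))-\mathbf 1_k)\,(\mathbf e_k-\mathbf e_{j_k(X)})\otimes\tilde X\big].\tag{2}$$

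**Definition 1** (Gradient descent). *Let $\rho\in(0,1]$, and let $P$ multiply all weight coordinates by $\rho^2$ and leave biases unchanged. Gradient descent at input scale $\rho$ is the iteration $\theta^{i+1}=\theta^i-\eta PG(\theta^i)$.*

The main case is $\rho=1$. In general, this is ordinary gradient descent on the inputs $\rho X$, written in terms of $\rho$ times the actual weights.

**Definition 2** (Admissible start). *A point $\theta^0$ is admissible if either*

*(a) $\theta^0=0$; or*

*(b) all $|b_k|\le1$, $\alpha:=\max_k\|\mathbf w_k\|\le n^{-3/2}$, and the three largest biases are more than $2\alpha$ apart.*

**Distributions.** The next definition does not require separability, and it allows empirical distributions.

**Definition 3** ($\kappa$-spread). *Let $\kappa\ge1$ and $r=1/(8\kappa)$. A distribution with $\|X\|\le1$ is $\kappa$-spread if:*

- *(S1) $1/(\kappa n)\le p_k\le\kappa/n$ for all $k$;*
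- *(S2) $\|\mathbf EX\|\le n^{-3/2}$;*
- *(S3) $\mathbf E|a(X)|\ge\|a\|/\kappa$ for all $a\in\mathbb R^{d+1}$;*
- *(S4) every ball of radius $r$ centered within $2r$ of some $\bar{\mathbf x}_k$ contains $X$ with probability at least $e^{-\kappa}$.*

## 3 Gradient Descent over $\mathcal F_{\rm spwlin}$ Collapses to Two Classes on Spread Distributions

The intuition is as follows. Each class is rare, so its binary problem initially calls for $f_k\approx-\ln n$. Linear scores achieve this by lowering every bias. Min-pooled scores ignore a common shift, so instead one class rises about $\ln n$ above the rest. That class then has a large positive score, which is costly until a second class rises to meet it. The remaining classes end up solving ordinary logistic regressions far below these two, and never reach the top.

Accordingly, let $\theta^\circ$ have zero weights, $b_1=b_2=\ln n$, and all other biases zero. Define the open set
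$$\Omega=\big\{\theta:\ \min\{\theta_1(\mathbf x),\theta_2(\mathbf x)\}>\theta_k(\mathbf x)\ \text{ for all }k\ge3,\ \|\mathbf x\|\le1\big\}.$$
Classifiers in $\Omega$ predict only classes 1 and 2 on the unit ball. In both lemmas below, $D$ is $\kappa$-spread, $n\ge\exp(C_0\kappa^4)$ with $C_0$ sufficiently large, and $\rho\in(0,1]$.

**Lemma 1** (The two leaders are never displaced). *For all sufficiently small $\eta$, gradient descent started at any $\theta$ with $\max_k\|\theta_k-\theta_k^\circ\|\le10$ stays in $\Omega$ forever and keeps $L\ge\ln n-5\kappa$. Moreover, $\Omega$ contains a local minimizer of $L$.*

**Lemma 2** (Two leaders emerge). *Let $\theta^0$ be admissible. In case (b), number the classes so that $b_1>b_2$ are the largest biases. For all sufficiently small $\eta$, there is an $N$ such that $\theta^1,\dots,\theta^N\in\Omega$ and $\max_k\|\theta^N_k-\theta_k^\circ\|\le10$.*

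Together they give our main result.

**Theorem 3** (Collapse). *Let $D$ be $\kappa$-spread with $n\ge\exp(C_0\kappa^4)$, let $\rho\in(0,1]$, and let $\theta^0$ be admissible. There are two classes and an $\eta_0>0$ such that, for every $0<\eta\le\eta_0$ and every $i\ge1$, the iterate $\theta^i$ predicts one of these two classes at every point of the unit ball. In particular, its error is at least $1-2\max_kp_k$.*

**Corollary 4** (Every balanced homogeneous linear model on the ball). *Let $d\ge2$ and $n\ge\exp(C(d\ln d)^4)$. Let $X$ be uniform on the unit ball, and let $Y$ be the almost surely unique maximizer of $\mathbf v_k^\top X$, for any $\mathbf v_1,\dots,\mathbf v_n$ such that $1/(2n)\le p_k\le2/n$.*

*From any admissible start and for all sufficiently small $\eta$, gradient descent on $L$ has error at least $1-4/n$ at every iteration $i\geq1$. With probability at least $1-4/n$ over an i.i.d. sample of size $m\ge n^4$, the same holds for the test error of gradient descent on the empirical risk.*

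**Remark 1** (Min-pooling can cause the failure). *Take $d=2$ and $n\ge3$ equally spaced unit vectors $\mathbf v_k$. No line separates a sector from the rest of the disc, so each binary logistic risk over linear scores has a unique minimizer. By symmetry it is $\beta\mathbf v_k^\top\mathbf x+b$, with the same $\beta,b$ for all $k$. Stationarity gives $\mathrm{Cov}(\sigma(\beta\mathbf v_k^\top X+b),\mathbf v_k^\top X)=\mathbf E[\mathbf 1_k\mathbf v_k^\top X]>0$. Hence $\beta>0$, and linear one-vs-all has zero error.*

**Remark 2** (Random starts). *Draw all actual weights and biases independently and uniformly from $[-d^{-1/2},d^{-1/2}]$. Suppose that either the inputs or the initial weights are scaled by a factor of at most $n^{-3/2}$. A given spacing between consecutive biases is at most $s$ with probability at most $ns\sqrt d/2$. The start is therefore admissible with probability at least $1-2\sqrt{d/n}$.*

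**Remark 3** (Stochastic gradients). *For starts of type (b), Theorem 3 also holds for stochastic gradient descent with deterministic step sizes $\eta_i$, with probability tending to one as $\sum_i\eta_i^2\to0$ (Appendix D).*

## 4 Random Restarts Can Fail with Three Classes

Theorem 3 restricts the initialization. If we may choose the data, this restriction can be nearly removed. Here $\rho=1$.

**Theorem 5** (Failure from almost every bounded start). *Let $n=3$. There are separable distributions $D_\epsilon$, $0<\epsilon\le1$, each supported on 18 points of $\mathbb R^9$, with the following property. For every $B$ there is an $\eta_0>0$ such that, for every $0<\eta\le\eta_0$ and almost every $\theta^0$ with $\|\theta^0\|\le B$, gradient descent on $D_\epsilon$ has error exactly $1/2$ from some iteration onward, provided $\epsilon$ is small enough in terms of $\eta$ and $\theta^0$.*

In particular, fix such a step size, an initialization density supported on that ball, and a number of restarts. By dominated convergence, the probability that every run ends with error $1/2$ tends to one as $\epsilon\to0$. No rule for choosing among the final models then helps.

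## 5 Conclusion

The consistency of the one-vs-all logistic surrogate over $\mathcal F_{\rm spwlin}$ is a property of near-minimizers, and gradient descent need not inherit it. With many classes, min-pooling can turn a method with zero error into one that is almost always wrong.

The constant $C_0$ in our proof is very large, so Theorem 3 says nothing about the problem sizes tested in [10]. We also do not cover the AdamW optimizer used there, weight decay, or the hinge surrogate. Whether collapse occurs on the unit ball when weights and biases are initialized at the same nonzero scale remains open.

# Appendix

## A Preliminaries on Flows

This section applies to any $D$ with bounded support. Let $\mathcal G(\theta)$ be the set of vectors obtained from (2) by replacing each $\mathbf e_{j_k(X)}$ with a measurable probability vector $\nu_k(X)$ supported on the rivals of $k$.

The sets $\mathcal G(\theta)$ are nonempty, convex and uniformly bounded. The graph of $\mathcal G$ is closed. To see this, take weak-$*$ limits of the $\nu_k$, and note that at each $\mathbf x$, rivals for parameters sufficiently close to $\theta$ are also rivals for $\theta$.

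A *flow* is a Lipschitz curve satisfying $\dot\theta(\tau)=-PG$ for some $G\in\mathcal G(\theta(\tau))$ at almost every $\tau$. We use three facts.

**(F1)** The sum $\sum_k\theta_k$ is constant along flows and along gradient descent, because the blocks of each $G$ sum to zero.

**(F2)** Along a flow, $\frac{d}{d\tau}L=-\langle G,PG\rangle$ almost everywhere. Indeed, if $j$ is a rival of $k$ at time $\tau$, then $f_k(\mathbf x)\le\theta_k(\mathbf x)-\theta_j(\mathbf x)$ at all times, with equality at $\tau$. The derivatives of the two sides therefore agree at $\tau$ when they exist. Fubini's theorem gives the claim.

**(F3)** Consider a sequence of uniformly Lipschitz curves on $[0,T]$ with bounded starting points. Suppose that the distance from $(\theta,\dot\theta)$ to the graph of $-P\mathcal G$ tends to zero, uniformly for almost every $\tau$. Then a subsequence converges uniformly to a flow.

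Fact (F3) is the Arzelà–Ascoli theorem combined with the Convergence Theorem of [1, p. 60]. It applies to linearly interpolated gradient descent as $\eta\to0$, and so also shows that flows exist. Our use of it to pass from flows to constant step sizes follows Josz and Lai [4].

## B Proof of Lemma 1

*Proof.* Put $\delta_k=\theta_k-\theta^\circ_k$ and $\bar\delta=\frac1n\sum_k\delta_k$. Define
$$c=\tfrac12(\delta_1+\delta_2),\qquad\lambda=\delta_1-\delta_2,\qquad a_k=\delta_k-c,\qquad z_k(\mathbf x)=a_k(\mathbf x)-\tfrac12|\lambda(\mathbf x)|\quad(k\ge3).$$
On $\Omega$ we have $f_1=\lambda=-f_2$, and $f_k=z_k-\ln n<0$ for $k\geq3$. Hence $\mathcal E:=L-(1-p_1-p_2)\ln n$ satisfies
$$\mathcal E=\mathbf E\big[\mathrm{sp}(\lambda)+\mathrm{sp}(-\lambda)-(\mathbf 1_1-\mathbf 1_2)\lambda\big]+\sum_{k\ge3}\mathbf E\big[\mathrm{sp}(f_k)-\mathbf 1_kz_k\big].\tag{3}$$
For $z\le0$, both $\mathrm{sp}(z)$ and $\sigma(z)$ lie in $[e^z/2,e^z]$.

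If all $\|\delta_k\|\le10$, then $\theta\in\Omega$ and $|\lambda(\mathbf x)|,|z_k(\mathbf x)|\le30$ on the unit ball. In that case $\mathcal E<E_0:=e^{31}$.

We first use the risk to confine the two leaders. We then confine each remaining class separately, and combine these bounds into an invariant set.

**Part 1: the leaders.** We claim that
$$\theta\in\Omega,\quad\mathcal E\le E_0,\quad\|\bar\delta\|\le10\quad\Longrightarrow\quad\|\delta_1\|,\|\delta_2\|<R:=C_1\kappa^3,\tag{4}$$
where we take $C_1>10$.

Fix $k\ge3$. Consider the ball of radius $r$ centered at $\bar{\mathbf x}_k+2r\nabla a_k/\|\nabla a_k\|$, using any direction if $\nabla a_k=0$. On this ball,
$$z_k\ge\xi_k:=z_k(\bar{\mathbf x}_k)+r\|\nabla a_k\|-2r\|\lambda\|.$$
By (S4), (S1) and $2\kappa\le e^\kappa$,
$$\mathbf E\,\mathrm{sp}(f_k)\ge\frac{e^{\xi_k-\kappa}}{2n}\ge p_ke^{\xi_k-2\kappa}.$$
Since $z_k$ is concave, $\mathbf E[\mathbf 1_kz_k]\le p_kz_k(\bar{\mathbf x}_k)$. Also $e^{\xi-2\kappa}-\xi\ge|\xi|-4\kappa$ for every $\xi$, because $e^s\ge\max(0,2s)$. The $k$-th summand in (3) is therefore at least
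$$p_k\big(|\xi_k|+r\|\nabla a_k\|-2r\|\lambda\|-4\kappa\big).$$
By (S3) and (S1), the first term in (3) is at least $(1/\kappa-3\kappa/n)\|\lambda\|$. As $2r=1/(4\kappa)$ and $n$ is large, we obtain, throughout $\Omega$,
$$\mathcal E\ge\frac{\|\lambda\|}{2\kappa}+\sum_{k\ge3}p_k\big(|\xi_k|+r\|\nabla a_k\|\big)-4\kappa.\tag{5}$$

Now suppose $\mathcal E\le E_0$. We have
$$\|a_k\|\le|a_k(\bar{\mathbf x}_k)|+2\|\nabla a_k\|\le|\xi_k|+3\|\nabla a_k\|+\|\lambda\|.$$
So (5) gives $\|\lambda\|\le C\kappa^2$ and $\sum_{k\geq3} p_k\|a_k\|\le C\kappa^2$. By (S1), $\frac1n\sum_{k\geq3}\|a_k\|\le C\kappa^3$. Finally,
$$c=\bar\delta-\frac1n\sum_{k\ge3}a_k,\qquad\delta_1=c+\frac\lambda2,\qquad\delta_2=c-\frac\lambda2,$$
which proves (4).

**Part 2: the remaining classes.** Let $\theta\in\Omega$ with $\|\delta_1\|,\|\delta_2\|\le R$, and let $k\ge3$. Class $k$ is never a rival. So the $k$-th block of every $G\in\mathcal G(\theta)$ is
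$$G_k=\mathbf E[(\sigma(f_k)-\mathbf 1_k)\tilde X],$$
which is continuous in $\theta$.

Put $h=2R+\kappa$ and $\omega=(\mathbf w_k,b_k+h)$. By (S1), on the unit ball,
$$e^{\omega(\mathbf x)-2h}\le\sigma(f_k(\mathbf x))/p_k\le e^{\omega(\mathbf x)}.\tag{6}$$
Let $\zeta=\omega(\bar{\mathbf x}_k)+r\|\mathbf w_k\|$. As in Part 1, $\omega\ge\zeta$ on a ball of probability at least $e^{-\kappa}$.

Consider $\mathbf E[\omega\,\sigma(f_k)/p_k]$. By (6), the region $\omega<0$ contributes at least $-1$. If $\zeta\ge3h$, the ball contributes at least $e^{\zeta-2h-\kappa}\zeta\ge2\zeta$. In all cases the expectation is thus at least $2\max(\zeta,0)-6h-1$. Subtracting $\omega(\bar{\mathbf x}_k)$ and using $\|\omega\|\le|\zeta|+3\|\mathbf w_k\|$ gives
$$\frac{\langle\omega,G_k\rangle}{p_k}\ge|\zeta|+r\|\mathbf w_k\|-6h-1\ge\frac r3\|\omega\|-6h-1.\tag{7}$$

Set $A=24h/r=O(\kappa^4)$ and
$$V_k=\|\mathbf w_k\|^2+\rho^2(b_k+h)^2\le\|\omega\|^2 .$$
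Along a flow, $\dot V_k=-2\rho^2\langle\omega,G_k\rangle$ and $\dot b_k=p_k-\mathbf E\sigma(f_k)$. Consequently:

- If $V_k=A^2$, then $\dot V_k<0$, by (7).
- If $V_k\le A^2$ and $|b_k|=A+2h$, then $|b_k|$ has negative derivative, by (6) and $\|\mathbf w_k\|\le A$.

**Part 3: an invariant set.** Let $K$ be the compact set of all $\theta$ with $\|\bar\delta\|\le10$ and
$$\mathcal E\le E_0,\qquad\|\delta_1\|,\|\delta_2\|\le R,\qquad V_k\le A^2,\quad|b_k|\le A+2h\quad(k\ge3).\tag{8}$$
It contains all the starting points in the lemma. On $K$, the leaders' scores are at least $\ln n-2R$ and all other scores are at most $2A+2h$. Hence $K\subset\Omega$ when $C_0$ is large. By (5), $L\ge\ln n-5\kappa$ on $K$.

For $\theta\in\Omega$, every rival at $\theta$ is also a rival at $\theta^\circ$. Write $f^\circ_k$ for the scores (1) at $\theta^\circ$. Convexity of $\mathrm{sp}$ gives, for every $G\in\mathcal G(\theta)$,
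$$\langle G,\theta-\theta^\circ\rangle=\sum_k\mathbf E[(\sigma(f_k)-\mathbf 1_k)(f_k-f_k^\circ)]\ge L(\theta)-L(\theta^\circ).$$
Since $\mathcal E(\theta^\circ)<E_0$, (F2) shows that $\mathcal E$ strictly decreases along flows near any point of $K$ with $\mathcal E=E_0$.

The constraints on $\delta_1,\delta_2$ are never tight on $K$, by (4). When any other constraint in (8) is tight, its left side strictly decreases along flows in a neighborhood of that point. Together with (F1), this shows that flows starting in $K$ stay in $K$.

Such flows also satisfy (8) strictly at every positive time. A constraint that was tight at a positive time would have been violated just before it.

**Part 4: gradient descent.** For all small $\eta$ and every start in $K$, the next $\lceil1/\eta\rceil$ iterates lie in $\Omega$, and the last of them lies in $K$. Otherwise (F1) and (F3) would produce a flow from $K$ that either leaves $\Omega$ or fails to satisfy (8) strictly at time 1. By induction, all iterates lie in $\Omega$. Since (5) holds throughout $\Omega$, they all have $L\ge\ln n-5\kappa$.

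Finally, minimize $L$ over $K\cap\{\bar\delta=0\}$. A flow from a minimizer is constant by (F2), so the minimizer satisfies (8) strictly. Adding a common vector to all $\theta_k$ does not change $L$, so this point is a local minimizer in the full parameter space. $\square$

## C Proof of Lemma 2

*Proof.* Let $j(1)=2$, and let $j(k)=1$ for $k\ge2$. Let $L^{\rm fix}$ be the risk obtained by using $\theta_k-\theta_{j(k)}$ in place of $f_k$. It is convex and has a Lipschitz gradient.

The *gaps* of $\theta$ are the numbers $\theta_1(\mathbf x)-\theta_2(\mathbf x)$ and $\theta_2(\mathbf x)-\theta_k(\mathbf x)$, for $k\ge3$ and $\|\mathbf x\|\le1$. If all gaps are positive, then $\theta\in\Omega$ and $G(\theta)=\nabla L^{\rm fix}(\theta)$. The tie-breaking rule also gives $G(0)=\nabla L^{\rm fix}(0)$.

We first analyze a system in which only the biases move, and then compare it with the flow of $L^{\rm fix}$. In case (a), set $\alpha=0$.

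**Part 1: the bias system.** Let $\beta(\tau)\in\mathbb R^n$ start at the initial biases and solve
$$\dot\beta=-\sum_k\big(\sigma(\beta_k-\beta_{j(k)})-\tfrac1n\big)(\mathbf e_k-\mathbf e_{j(k)}).$$
With $t=\beta_1-\beta_2$ and $S=\sum_{k\ge3}\sigma(\beta_k-\beta_1)$, this reads
$$\dot\beta_1=S-\tfrac{n-2}n-\tanh\tfrac t2,\qquad\dot\beta_2=\tanh\tfrac t2,\qquad\dot\beta_k=\tfrac1n-\sigma(\beta_k-\beta_1)\quad(k\ge3).$$
Let $T$ be the first time at which $\beta_2=\ln n-8$. Consider the maximal initial part of $[0,T]$ on which $|\beta_k|\le4$ for all $k\ge3$. On this interval:

1. If $t\le1$, then $\beta_1\le\ln n-7$. So $S\ge(n-2)\sigma(3-\ln n)\ge4$ and $\dot t\ge1$. Thus $t(\tau)\ge\min\{t(0)+\tau,1\}$.
2. It follows that $\beta_2$ is nondecreasing, with $\dot\beta_2>0.4$ after time 1. The interval therefore has length at most $3\ln n$.
3. If $\beta_1=\ln n+5$, then $S\le1/e$ and $\dot\beta_1<0$. Thus $-1\le\beta_2\le\beta_1\le\ln n+5$.
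4. Since $\sum_k\beta_k$ is constant, the average of $\beta_3,\dots,\beta_n$ moves by less than 1. Their pairwise distances start at most 2 and do not increase, because $\sigma$ is increasing. Thus $|\beta_k|<4$ for $k\geq3$.

By item 4, the interval is all of $[0,T]$. Hence $T\le3\ln n$.

If $g=\beta_2-\beta_k\le1$ for some $k\geq3$, then
$$\dot g=\tanh\tfrac t2+\sigma(-t-g)-\tfrac1n\ge\min\{\tanh\tfrac12,\sigma(-2)\}-\tfrac1n\ge\tfrac1{10}.$$
So on $[0,T]$,
$$\beta_1-\beta_2,\ \ \beta_2-\beta_k\ \ge\ \min\{2\alpha+\tau/10,\ 1\}.\tag{9}$$

**Part 2: comparison.** Let $\hat\theta(\tau)$ have the initial weights and the biases $\beta(\tau)$. Put $H=-\frac{d}{d\tau}\hat\theta$, so that $PH=H$. Then
$$\nabla L^{\rm fix}(\hat\theta)-H=\sum_k(\mathbf e_k-\mathbf e_{j(k)})\otimes\mathbf q_k,\qquad\mathbf q_k=\mathbf s_k-\mathbf c_k,$$
where
$$\mathbf s_k=\mathbf E\big[\sigma\big(\hat\theta_k(X)-\hat\theta_{j(k)}(X)\big)\tilde X\big]-\sigma(\beta_k-\beta_{j(k)})(\mathbf 0,1),\qquad\mathbf c_k=\mathbf E[\mathbf 1_k\tilde X]-\tfrac1n(\mathbf 0,1).$$
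By (S2) and $\alpha\le n^{-3/2}$, we have $\|\mathbf s_k\|\le2n^{-3/2}$. Also $\|\mathbf c_k\|\le3\kappa/n$ and $\sum_k\mathbf c_k=(\mathbf EX,0)$. Hence $\|\mathbf q_k\|\le5\kappa/n$ and $\|\sum_k\mathbf q_k\|\le3/\sqrt n$.

The blocks of $\nabla L^{\rm fix}(\hat\theta)-H$ are $2\mathbf q_1-\sum_k\mathbf q_k$, then $\mathbf q_2-\mathbf q_1$, and then $\mathbf q_3,\dots,\mathbf q_n$. Its norm is therefore at most $C\kappa/\sqrt n$.

Let $\theta(\tau)$ solve $\dot\theta=-P\nabla L^{\rm fix}(\theta)$ from $\theta^0$, and put $\Delta=\theta-\hat\theta$. By convexity of $L^{\rm fix}$,
$$\frac{d}{d\tau}\,\frac12\langle\Delta,P^{-1}\Delta\rangle\le-\langle\Delta,\nabla L^{\rm fix}(\hat\theta)-H\rangle\le\frac{C\kappa}{\sqrt n}\|\Delta\|.$$
Since $\|\Delta\|^2\le\langle\Delta,P^{-1}\Delta\rangle$, it follows that on $[0,T]$,
$$\|\Delta(\tau)\|\le C\kappa\tau/\sqrt n\le\min\{\tau,1\}/100 .$$
Each gap of $\theta(\tau)$ is within $2\alpha+2\|\Delta\|$ of the corresponding difference in (9). So all gaps are at least $\min\{\tau,1\}/20$. Moreover, $\|\theta_k(T)-\theta_k^\circ\|<9$ for every $k$.

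**Part 3: gradient descent.** As $\eta\to0$, Euler's method for this smooth equation converges uniformly to $\theta(\tau)$ on $[0,T]$. We check that its iterates have positive gaps from the first step on.

In case (b), the gaps are also positive at time 0. They are therefore uniformly positive on $[0,T]$, and the claim follows.

In case (a), the gaps are linear in $\theta$ and vanish at time 0. The bound in Part 2 then shows that all gaps of the vector $-P\nabla L^{\rm fix}(0)$ are at least $1/20$. By continuity, each Euler step increases every gap during an initial time interval that does not depend on $\eta$. Uniform convergence handles the remaining times.

In both cases the Euler iterates coincide with gradient descent, and $N=\lfloor T/\eta\rfloor$ has the required properties. $\square$

## D Proof of Theorem 3 and Remark 3

*Proof.* For Theorem 3, apply Lemma 2 and then apply Lemma 1 from $\theta^N$.

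For Remark 3, write the stochastic gradient as $G(\theta^i)+Z_i$. The $Z_i$ are bounded martingale differences, and (F1) still holds. Fix $\eta_0>0$. By Doob's inequality, the event
$$\sup_i\eta_i\le\eta_0,\qquad\sup_N\Big\|\sum_{i<N}\eta_iPZ_i\Big\|\le\eta_0$$
has probability tending to one as $\sum_i\eta_i^2\to0$.

On this event, interpolate the points $\theta^N+\sum_{i<N}\eta_iPZ_i$ at the times $\sum_{i<N}\eta_i$. The resulting curve and its derivative lie within a constant multiple of $\eta_0$ of the graph of $-P\mathcal G$. So (F3) applies as $\eta_0\to0$.

For a start of type (b), the flow in Appendix C is the only flow on $[0,T]$, since it stays in the open set where $L=L^{\rm fix}$. This gives Lemma 2. Part 4 of Appendix B then applies to consecutive blocks of iterations, each ending when its step sizes first sum to at least 1. $\square$

## E Proof of Corollary 4

*Proof.* Take $\kappa=Cd\ln d$ with $C$ large. We show that the population is $\kappa$-spread with some slack, and that the sample is $\kappa$-spread with the stated probability. Theorem 3 then gives the result.

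**Part 1: the population.** Conditions (S1) and (S2) are immediate. By symmetry of $X$,
$$\mathbf E|\mathbf w^\top X+b|\ge\max\{|b|,\mathbf E|\mathbf w^\top X|\}\ge\max\Big\{|b|,\frac{\|\mathbf w\|}{d+2}\Big\}\ge\frac2\kappa\|(\mathbf w,b)\|.$$
Here we used that each coordinate of $X$ is bounded by 1 and has second moment $1/(d+2)$.

The label depends only on $X/\|X\|$, which is independent of $\|X\|$. Hence $\|\bar{\mathbf x}_k\|\le\mathbf E\|X\|=d/(d+1)$. Since $4r\le1/(d+1)$, any ball of radius $r$ centered within $3r$ of $\bar{\mathbf x}_k$ lies in the unit ball. Its probability is $r^d\ge2e^{-\kappa}$.

**Part 2: the sample.** By Chebyshev's inequality, (S2) fails with probability at most $n^3/m\le1/n$.

The empirical versions of the vectors $\mathbf E[\mathbf 1_k\tilde X]$ have total mean squared error at most $2/m$. With probability at least $1-2/n$, all of them are therefore accurate to within $n^{-3/2}$. In that case (S1) holds, and each class mean moves by $O(n^{-1/2})\le r$.

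Standard VC and Rademacher bounds show that the expected uniform deviation, over indicators of balls and over the functions $|a(\cdot)|$ with $\|a\|=1$, is $O(\sqrt{d/m})$. With probability at least $1-1/n$, this deviation is $O(\sqrt d/n)\le e^{-\kappa}$. This gives (S3) and (S4). $\square$

## F Proof of Theorem 5

*Proof.* Let
$$(p_1,p_2,p_3)=(\tfrac12,\tfrac38,\tfrac18),\qquad\mathbf v_1=(1,0,0),\quad\mathbf v_2=(0,1,0),\quad\mathbf v_3=(0,-66,1).$$
A permutation $\pi$ of $[3]$ acts on $\mathbb R^3$ by $\pi\mathbf e_k=\mathbf e_{\pi(k)}$. For each $\pi$ and each $y\in[3]$, the distribution $D_\epsilon$ gives mass $p_y/6$ to
$$\mathbf x=(\mathbf e_\pi,\ \epsilon\,\pi\mathbf v_y)\in\mathbb R^6\times\mathbb R^3,\qquad\text{with label }\pi(y).$$
For $\epsilon>0$, the label is the index of the unique largest of the last three coordinates. So $D_\epsilon$ is separable. We will also use the non-separable limit $D_0$.

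The vector of linear scores at this point has the form $\mathbf u_\pi+W\pi\mathbf v_y$, where $W$ is $\epsilon$ times the matrix of weights on the last three coordinates. Let $\mathcal Z$ be the space of all arrays of 18 score vectors of this form, each taken modulo constants. For every $\epsilon\geq0$, the risk is the same function of the array in $\mathcal Z$.

**Part 1: the risk for $D_0$ has a unique stationary array.** Under $D_0$, the risk is an average of six permuted copies of
$$Q(\mathbf u)=\sum_k\big(\mathrm{sp}(f_k)-p_kf_k\big),\qquad f_k=u_k-\max_{j\ne k}u_j .$$
Each copy has its own free score vector. Put $q_k=\sigma(f_k)-p_k$. Stationarity in the sense of Appendix A means
$$q_k=\sum_{j\ne k}q_j\nu_j(k)\quad\text{for all }k.$$
Thus $q$ is an invariant signed measure of a three-state Markov chain without self-loops. Such a chain has only one recurrent class, so the nonzero entries of $q$ share a sign.

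The two largest $f_k$ are opposite numbers, so $\sum_kq_k=\min_k\sigma(f_k)>0$. Hence $q\ge0$. Invariance gives $q_3\le q_1+q_2$, so $2q_3\le\sum_kq_k\le\sigma(f_3)$. It follows that
$$\sigma(f_3)\le\tfrac14<\tfrac38\le\min\{\sigma(f_1),\sigma(f_2)\}.$$
Class 3 is therefore strictly last and is nobody's rival. This forces $q_3=0$ and $q_1=q_2$.

So there is exactly one stationary point $\hat{\mathbf u}$ modulo constants, and it has $\sigma(\mathbf f)=(\frac9{16},\frac7{16},\frac18)$. Since $Q(\mathbf u)\ge\frac18(\max_ku_k-\min_ku_k)$, a minimizer of $Q$ exists. It is stationary by (F2), so it equals $\hat{\mathbf u}$.

**Part 2: this array is a trap for every $\epsilon$.** Let $\hat z\in\mathcal Z$ have $\mathbf u_\pi=\pi\hat{\mathbf u}$ and $W=0$. On a small closed ball around $\hat z$, all rankings are strict and fixed. There the error is $1/2$, and the risk is smooth and strictly convex.

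At $\hat{\mathbf u}$, the gradients of the loss with respect to $\mathbf u$ for the three labels are
$$\mathbf g_1=(-1,\tfrac78,\tfrac18),\qquad\mathbf g_2=(1,-\tfrac98,\tfrac18),\qquad\mathbf g_3=(1,-\tfrac18,-\tfrac78).$$
They satisfy
$$\sum_yp_y\mathbf g_y=0,\qquad\sum_yp_y\mathbf g_y^\top\mathbf v_y=\frac{-32-27+59}{64}=0 .$$
The gradient of the risk with respect to $W$ is
$$\frac16\sum_\pi\pi\Big(\sum_yp_y\mathbf g_y\mathbf v_y^\top\Big)\pi^\top.$$
By symmetry it has the form $aI+b\mathbf 1\mathbf 1^\top$. Its column sums and its trace vanish, so it is zero. Hence $\hat z$ is the unique minimizer on the ball.

Let $U$ be the set of points in the concentric ball of half the radius whose risk is below the minimum over the closed shell between the two radii. This is an open neighborhood of $\hat z$. For small $\eta$, uniformly in $\epsilon\in[0,1]$, a step from $U$ stays in the larger ball and does not increase the risk. It therefore stays in $U$.

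**Part 3: reaching the trap.** First take $\epsilon=0$. The sublevel sets of the risk are compact as sets of arrays, and $\hat z$ is the unique minimizer. So for some $\gamma>0$, all arrays with $W=0$ and risk within $\gamma$ of the minimum lie in $U$.

Consider the arrays whose risk is at least $\gamma$ above the minimum and at most the largest initial risk. By Part 1 and the closed graph of $\mathcal G$, gradients are bounded away from zero there. By (F2), there is a time $T$ at which every flow from $\|\theta^0\|\le B$ has its array in $U$. By (F3), there is an $\eta_0$ such that the same holds for iterate $N=\lceil T/\eta\rceil$ whenever $\eta\le\eta_0$.

Parameters with tied scores on the support of $D_0$ form a finite union of hyperplanes. Away from them, the update agrees with one of finitely many smooth maps, and each is bi-Lipschitz if $\eta_0$ is small. Preimages of null sets are therefore null. So for almost every $\theta^0$, none of the iterates $\theta^0,\dots,\theta^N$ has a tie.

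For such a start, these iterates depend continuously on $\epsilon$ at $\epsilon=0$. For all sufficiently small $\epsilon>0$, iterate $N$ thus has its array in $U$. By Part 2, the error is $1/2$ from then on. $\square$
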